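# How Deep Is an Infinitely Deep Network? Threshold Neural ODEs as Fractal Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a wide network with threshold activation, each layer halves the Hölder exponent of the limiting Gaussian process. A Neural ODE has infinitely many layers, each infinitely weak. We ask what its exponent is. We first prove that wide, deep, weight-shared ResNets with the sign activation have a unique Gaussian limit. We then compute the singularity of its kernel exactly, including a logarithmic factor and the leading constant. The Hölder exponent is $H(T)/2$, where $H$ decreases continuously from $1$ to $0$ with the integration time $T$. Measured by roughness, the Neural ODE is worth $\Theta(\log(1+T))$ layers. We deduce the spectral decay of the kernel and nearly matching bounds on the smallest eigenvalue of its Gram matrices. The same mechanism governs the smooth activation $\tanh(gz)$. Its squared input sensitivity is $g^{2\log(1/H(T))+o(1)}$ for large $g$, and $\exp(\Theta(\log^2T))$ for $g=1$ and large $T$.

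## 1 INTRODUCTION

Wide random networks behave like Gaussian processes, a fact known as the NNGP correspondence (Neal, 1996; Lee et al., 2018; Yang, 2019). The paper *Infinitely Deep Residual Networks: Unveiling Wide Neural ODEs as Gaussian Processes*, cited below as [IDRN], establishes it for the Neural ODE

$$f_\theta(\boldsymbol x)=\boldsymbol V\phi(\boldsymbol h(\boldsymbol x,T)),\qquad \partial_t\boldsymbol h=\boldsymbol W\phi(\boldsymbol h),\qquad \boldsymbol h(\boldsymbol x,0)=\boldsymbol U\boldsymbol x,\tag{1}$$

with Lipschitz $\phi$. It also finds a dichotomy. If the weights are redrawn at each Euler step, the infinitely deep network has the kernel of a shallow one. If they are shared, it has a new kernel. How much depth does this new kernel contain?

The sign activation makes the question precise, because its layers can be counted from the kernel. With $L$ residual blocks, shared or not, the kernel at input correlation $1-\epsilon$ falls short of $1$ by an amount of order $\epsilon^{2^{-L}/2}$. One might therefore expect exponent $0$ at infinite depth. Since each block becomes negligible, one might instead expect the shallow exponent $1/2$. With shared weights, both guesses are wrong. Our contributions are as follows.

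- We prove the NNGP correspondence for the sign activation as depth and width grow together. Remark 4.9 of [IDRN] asserts an extension to all controllable non-polynomial activations, but the proof there needs a Lipschitz constant.
- We find the exact singularity of the limiting kernel. Its exponent takes every value in $(0,1/2)$ as $T$ varies, and corresponds to a depth logarithmic in $T$.
- We determine the spectral decay of the kernel and quantify its strict positive definiteness.
- For $\tanh(gz)$, we replace the Grönwall bound $e^{O(gT)}$ on input sensitivity by its true growth in $g$ and in $T$.

## 2 RELATED WORKS

**Kernels of Neural ODEs**: Muça Cirone et al. (2023) derive a two-time kernel equation for weight-shared ResNets with absolutely continuous activations. [IDRN] and Gao et al. (2025) study the kernel of (1) for Lipschitz activations. We use the same equation, but none of these results covers a jump. For unscaled tanh ResNets with independent weights, Yang & Schoenholz (2017) obtain gradient growth $e^{\Theta(\sqrt L)}$.

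**Depth and regularity**: Bietti & Bach (2021) show that depth leaves the spectral decay of ReLU kernels unchanged, whereas each step-activation layer halves the singular exponent. Di Lillo et al. (2025) develop the resulting fractal geometry. Both works compose a fixed kernel finitely many times. The Neural ODE kernel is not built in this way.

**Mean-field dynamics**: For stationary leaky networks, physicists predict a Lyapunov exponent logarithmic in the gain (Sompolinsky et al., 1988; Crisanti & Sompolinsky, 2018). Theorem 4.7(i) is a rigorous, nonstationary counterpart. Arnoulx de Pirey & Bunin (2023) show ballistic growth for a leak-free logistic model and map it to an infinite-gain network in logarithmic time. In randomly updated binary networks, a small discrepancy $d$ grows at rate $\sqrt d$ (Keup et al., 2021). Here the rate turns out to be $d\log(1/d)$. That this borderline rate gives uniqueness, together with a Hölder exponent that decays in time, is classical for the two-dimensional Euler equations (Yudovich, 1963; Bahouri & Chemin, 1994). We borrow that idea.

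## 3 PRELIMINARY AND OVERVIEW OF RESULTS

Inputs lie on the unit sphere of $\mathbb R^{n_{in}}$, with $n_{in}\ge2$. At width $n$, the weights are independent, with $\boldsymbol U_{ij}\sim\mathcal N(0,1)$ and $\boldsymbol W_{ij},\boldsymbol V_{ij}\sim\mathcal N(0,1/n)$. We use $\phi_g(z)=\tanh(gz)$ for $1\le g<\infty$, and $\phi_\infty=\operatorname{sgn}$ with $\operatorname{sgn}0=1$. For the sign activation, other weight variances only rescale $T$ and the output. The Euler discretization of (1) is the ResNet

$$f^L_\theta(\boldsymbol x)=\boldsymbol V\phi(\boldsymbol h^L),\qquad \boldsymbol h^{\ell}=\boldsymbol h^{\ell-1}+\beta\boldsymbol W\phi(\boldsymbol h^{\ell-1}),\qquad \boldsymbol h^0=\boldsymbol U\boldsymbol x,\qquad\beta=T/L.\tag{2}$$

Let $\Phi_g(k;\sigma,\sigma')=\mathbb E\phi_g(X)\phi_g(Y)$, where $(X,Y)$ is centered Gaussian with standard deviations $\sigma,\sigma'$ and covariance $k$. Then

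$$\Phi_\infty=\psi\big(k/(\sigma\sigma')\big),\qquad \psi(z):=\kappa\arcsin z,\qquad \kappa:=2/\pi.$$

We extend $\psi$ by $\pm1$ outside $[-1,1]$. For inputs with inner product $\rho$, the kernel equation is

$$K_\rho(s,t)=\rho+\int_0^s\!\!\int_0^t\Phi_g\big(K_\rho(s',t');r(s'),r(t')\big)\,dt'ds',\qquad r(t)^2=K_1(t,t).\tag{3}$$

For finite $g$, $K_\rho$ is the infinite-width covariance of the hidden states. The NNGP kernel is then $\Sigma_g^*(\rho)=\Phi_g(K_\rho(T,T);r(T),r(T))$ ([IDRN], Theorem 4.5).

The *Euler kernel* $K^\beta_\rho$ is defined by (3) with $s',t'$ rounded down to multiples of $\beta$ in the integrand. This is the shared-weight recursion for (2). We write $\Sigma^L$ for its output kernel.

Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $T$ and $n_{in}$ unless they are called absolute.

**Theorem 3.1** (Informal version of Theorems 4.1, 4.3 and 4.5). *The wide sign ResNet converges to a Gaussian process. Up to a logarithmic factor, this process is as rough as a network with $\log_2(1/H(T))=\Theta(\log(1+T))$ blocks.*

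**Theorem 3.2** (Informal version of Theorem 4.7). *The input sensitivity of a wide tanh Neural ODE is polynomial in the gain and quasi-polynomial in the integration time.*

## 4 MAIN RESULTS

The activation is $\operatorname{sgn}$ until Section 4.5.

### 4.1 Threshold Neural ODE as Gaussian Process

The function $\psi$ is only $\frac12$-Hölder at $1$, and the correlation in (3) equals $1$ along the whole diagonal when $\rho=1$. Uniqueness nevertheless holds, because the correlation moves away from $1$ quadratically in $|t-s|$. The proof is in Appendix B.

**Theorem 4.1.** *For every $\rho\in[-1,1]$, equation (3) with $g=\infty$ has exactly one continuous solution $(K_1,K_\rho)$ with $r\ge1$. Put $\Sigma^*(\rho)=\psi(K_\rho(T,T)/r(T)^2)$.*

*(i) The empirical kernel $\hat\Sigma^L_n=\frac1n\langle\phi(\boldsymbol h^L(\boldsymbol x)),\phi(\boldsymbol h^L(\boldsymbol x'))\rangle$ satisfies*

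$$\mathbb E\big|\hat\Sigma_n^L-\Sigma^*(\langle\boldsymbol x,\boldsymbol x'\rangle)\big|\le C(L/n+1/L)^c.$$

*Hence, if $L\to\infty$ and $L/n\to0$, the outputs of $f_\theta^L$ converge in finite-dimensional distributions to i.i.d. centered Gaussian processes with kernel $\Sigma^*$.*

*(ii) The kernels of the tanh Neural ODEs satisfy $\sup_\rho|\Sigma_g^*(\rho)-\Sigma^*(\rho)|\le Cg^{-c}$.*

### 4.2 The Exact Singularity of $\Sigma^*$

The finite-depth benchmark is the residual version of the halving law of Bietti & Bach (2021). It is proved in Appendix C.

**Proposition 4.2.** *For fixed $L$, with shared or independent weights, $1-\Sigma^L(1-\epsilon)\asymp\epsilon^{2^{-L}/2}$, with constants depending on $L$. With independent weights, $\Sigma^L\to\psi$ as $L\to\infty$.*

The exponent of $\Sigma^*$ is determined by the variance profile $r$ of a single input. Define

$$A(t)=r(t)\sqrt{1-\dot r(t)^2},\qquad a(t)=\frac{2}{\pi A(t)},\qquad\Lambda(T)=\int_0^Ta(t)\,dt,\qquad H(T)=e^{-\Lambda(T)}.\tag{4}$$

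Lemma B.1 shows that $A$ is continuous and at least $1$. Our main result is proved in Appendix D.

**Theorem 4.3.** *Fix $T>0$ and write $H=H(T)$. As $\epsilon\downarrow0$,*

$$K_1(T,T)-K_{1-\epsilon}(T,T)\sim B\,\epsilon^{H}\Big(\log\frac1\epsilon\Big)^{2H-2},$$

$$1-\Sigma^*(1-\epsilon)\sim\frac{2\sqrt{2B}}{\pi r(T)}\,\epsilon^{H/2}\Big(\log\frac1\epsilon\Big)^{H-1}.$$

*Here, with $\gamma$ denoting Euler's constant,*

$$B=\frac1{H^2}\exp\Big(H\int_0^T\frac{a(t)w(t)}{H(t)}\,dt\Big),\qquad w(t)=\log\frac{\pi^2A(t)^4}{2r(t)^2}-1-2\gamma.$$

**Remark 4.4.** *A limiting neuron and its velocity have joint density $1/(2\pi A(t))$ at $(0,0)$. Thus $a(t)$ equals the squared jump of the activation, $4$, times the density of neurons that graze the threshold.*

### 4.3 Effective Depth

Comparing the last two results, we call $\log_2(1/H(T))=\Lambda(T)/\log2$ the *effective depth*. Appendix E gives its order.

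**Theorem 4.5.** *There is an absolute constant $C$ such that, for all $T>0$,*

$$\tfrac2\pi\operatorname{arsinh}T\le\Lambda(T)\le\min\{\tfrac2\pi T,\ C\log(1+T)\}.$$

*In particular, $H$ is a continuous decreasing bijection from $[0,\infty)$ onto $(0,1]$.*

At $T=1$ the effective depth lies between $0.80$ and $0.92$. The infinitely deep network is then smoother than a network with one residual block.

### 4.4 Spectrum and Strict Positive Definiteness of $\Sigma^*$

Put $\omega(\epsilon)=\epsilon^{H/2}(\log(e/\epsilon))^{H-1}$. The following is proved in Appendix F.

**Corollary 4.6.** *(i) The limiting process has a version that is Hölder continuous of every order below $H/2$. At any fixed input, it is almost surely not Hölder of any order above $H/2$.*

*(ii) The eigenvalue $\mu_k$ of $\Sigma^*$ on spherical harmonics of degree $k$ vanishes for even $k$. For large odd $k$,*

$$\mu_k\asymp k^{-(n_{in}-1)-H}(\log k)^{H-1}.$$

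*(iii) If $N\ge2$ inputs satisfy $\max_{i\ne j}|\langle\boldsymbol x_i,\boldsymbol x_j\rangle|=1-\epsilon<1$, then their kernel matrix satisfies*

$$c\,\omega(\epsilon/\log 2N)\le\lambda_{\min}\le C\,\omega(\epsilon).$$

By (ii), the reproducing kernel Hilbert space grows strictly with $T$. The absolute value in (iii) is needed, since antipodal inputs make the matrix singular for any odd activation.

### 4.5 Sensitivity of Tanh Neural ODEs

For finite $g$, the infinite-width hidden state amplifies the squared size of an infinitesimal input perturbation by the factor

$$J_g(T)=\lim_{\epsilon\downarrow0}\frac{K_1(T,T)-K_{1-\epsilon}(T,T)}{\epsilon}.$$

Grönwall's inequality gives $J_g(T)\le e^{O(gT)}$. Appendix G shows that the growth is much slower.

**Theorem 4.7.** *(i) For fixed $T$, $J_g(T)=g^{2\Lambda(T)+o(1)}$ as $g\to\infty$, where $\Lambda$ is the function (4) of the sign network.*

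*(ii) For $\phi=\tanh$, there are absolute constants $c,C>0$ such that $e^{c\log^2T}\le J_1(T)\le e^{C\log^2T}$ for all large $T$.*

## 5 CONCLUSION

Weight sharing turns the halving law of threshold networks into the continuous law $H'=-aH$. The same rate $a$ gives the exact power of the gain by which steep tanh Neural ODEs amplify perturbations.

Two questions remain. First, we reach $\Sigma^*$ through ResNets with $L=o(n)$ and through steep smooth Neural ODEs. We do not treat the discontinuous ODE at fixed width. Second, we do not identify the long-time constants. Convergence to the stationary state of Sompolinsky et al. (1988) in logarithmic time would suggest that $\Lambda(T)/\log T$ and $\log J_1(T)/\log^2T$ both tend to $\sqrt{2/((\pi-2)(4-\pi))}$. This is only a conjecture.

## A USEFUL MATHEMATICAL RESULTS

**Lemma A.1.** *Let $1\le\sigma\le\sigma'$ and $S=\sqrt{\sigma^2\sigma'^2-k^2}$.*

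*(i) $\Phi_g$ is odd and nondecreasing in $k$, and $|\Phi_g-\Phi_\infty|\le2/(g\sigma)$.*

*(ii) For finite $g$ and $S>0$,*

$$\frac\kappa S\exp\Big(-\frac{\sigma'^2}{g^2S^2}\Big)\le\partial_k\Phi_g=\mathbb E\phi_g'(X)\phi_g'(Y)\le\min\Big\{\frac\kappa S,\frac g{\sigma'}\Big\}.$$

*(iii) $\Phi_g\ge k/(12\sigma\sigma')$ for $k\ge0$.*

*Proof.* The identity in (ii) is Gaussian integration by parts. The function $\phi_g'/2$ is a centered probability density with variance $\pi^2/(12g^2)<g^{-2}$. If $\xi,\xi'$ are independent with this density, then

$$\mathbb E\phi_g'(X)\phi_g'(Y)=\frac\kappa S\,\mathbb E\exp\Big(-\frac{\sigma'^2\xi^2-2k\xi\xi'+\sigma^2\xi'^2}{2S^2}\Big).$$

This is at most $\kappa/S$, and Jensen's inequality gives the lower bound. The remaining bound follows from $\phi_g'\le g$ and $\mathbb E\phi_g'(Y)\le2/(\sqrt{2\pi}\sigma')$.

For (i), use (ii) and $\mathbb E|\phi_g(X)-\operatorname{sgn}X|\le2\log2/(\sqrt{2\pi}g\sigma)$. For (iii), note that (ii) gives $\partial_k\Phi_g\ge\kappa e^{-4/3}/(\sigma\sigma')>1/(6\sigma\sigma')$ when $0\le k\le\sigma\sigma'/2$. The case $g=\infty$ is immediate. $\square$

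**Lemma A.2.** *For $z\in[-1,1]$ and real $z'\neq z$,*

$$|\psi(z)-\psi(z')|\le \frac{C|z-z'|}{\sqrt{1-|z|}+\sqrt{|z-z'|}}.$$

*Proof.* Use the mean value theorem if $|z-z'|\le(1-|z|)/2$, and $\frac12$-Hölder continuity otherwise. $\square$

**Lemma A.3** (Osgood; Bahouri et al., 2011, Lemma 3.4). *Suppose a measurable $E:[0,T]\to[0,M]$ satisfies $E(t)\le\eta+C\int_0^tE\log(eM/E)$, where $0\le\eta\le M$. Then $E(t)\le eM(\eta/(eM))^{\exp(-Ct)}$.*

**Lemma A.4** (Vershynin, 2018, Theorem 8.3.23). *Let $\boldsymbol\Xi\in\mathbb R^{n\times m}$ have i.i.d. standard Gaussian entries. Then*

$$\mathbb E\sup_{\boldsymbol b,\boldsymbol b'\ne0}\Big|\tfrac1n\langle\operatorname{sgn}\boldsymbol\Xi\boldsymbol b,\operatorname{sgn}\boldsymbol\Xi\boldsymbol b'\rangle-\psi(\cos\angle(\boldsymbol b,\boldsymbol b'))\Big|\le C\sqrt{m/n}.$$

This is the uniform law of large numbers for symmetric differences of two half-spaces, a class of VC dimension $O(m)$.

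**Lemma A.5** (Karamata; Feller, 1971, §XIII.5). *Let $(p_j)$ be a probability distribution with $1-\sum_jp_j(1-\epsilon)^j\sim\epsilon^\alpha\mathcal L(1/\epsilon)$, where $0<\alpha<1$ and $\mathcal L$ is slowly varying. Then $\sum_{j\ge m}p_j\sim m^{-\alpha}\mathcal L(m)/\Gamma(1-\alpha)$.*

## B PROOF OF THEOREM 4.1

### B.1 Existence and Geometry

In this subsection $g\in[1,\infty]$. Induction over the grid gives two properties of the Euler kernels.

1. $K_\rho$ is symmetric in $(s,t)$, and odd and nondecreasing in $\rho$. Hence $|K_\rho|\le K_1$, and $K_1$ is at least $1$ and nondecreasing in each time.
2. There are jointly Gaussian centered processes $u,v$, each with covariance $K_1$, with cross-covariance $K_\rho$, and with increments independent of $(u_0,v_0)$.

The first property uses Lemma A.1(i). The second holds because the prescribed covariance of the increments is the Gram kernel of the Riemann sums of $\phi_g(u)$ and $\phi_g(v)$.

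The kernels are $T$-Lipschitz in each time variable. By the Arzelà–Ascoli theorem, $(K_1^\beta,K_\rho^\beta)$ has subsequential limits as $\beta\to0$, which we call *Euler limits*. They solve (3) and inherit property 2 and the bounds in property 1. Once uniqueness is known, the whole sequence converges and all of property 1 passes to the limit. For finite $g$, $\Phi_g$ is Lipschitz in the covariance matrix, so Grönwall's inequality gives uniqueness and continuity in $\rho$.

For an Euler limit, view $u,v$ as curves in $L^2$, with norm $|\cdot|$. The integrand of (3) is continuous, so these curves are $C^1$ and

$$\langle\dot u_s,\dot u_t\rangle=\mathbb E\phi_g(u_s)\phi_g(u_t),\qquad\langle\dot u_s,\dot v_t\rangle=\mathbb E\phi_g(u_s)\phi_g(v_t).\tag{5}$$

Let $|x\wedge y|=\sqrt{|x|^2|y|^2-\langle x,y\rangle^2}$ denote the area spanned by $x$ and $y$. Set

$$S(s,t)=|u_s\wedge u_t|,\qquad A(t)=|u_t\wedge\dot u_t|.$$

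We have $|\dot u_t|\le1$, with equality for $g=\infty$. In that case $A$ agrees with (4).

**Lemma B.1.** *Let $s\le t$ and $\tau=t-s$.*

*(i) $r$ is nondecreasing, and $\max\{1,t/5\}\le r(t)\le\sqrt{1+t^2}$.*

*(ii) $\tau/(4r(t))\le S(s,t)\le r(s)\tau$, and $1/(4r(t))\le|\dot u_t|\le A(t)\le r(t)$.*

*(iii) $|S(s,t)-A(t)\tau|\le2r(t)\tau\sqrt{\tau/r(s)}$.*

*Proof.* (i) Only $r\ge t/5$ needs proof. By Lemma A.1(iii) and $K_1(s,t)\ge r(s)^2$,

$$r(t)\dot r(t)=\int_0^t\langle\dot u_s,\dot u_t\rangle\, ds\ge\frac1{12r(t)}\int_0^tr(s)\,ds.$$

At a first time with $r(t)=t/5$, this would give $\dot r(t)\ge5/24>1/5$, which is impossible.

(ii) We have $S=|u_s\wedge(u_t-u_s)|\le r(s)\tau$. The unit vector $u_0$ is orthogonal to all increments, and $\langle u_s,u_0\rangle=1$. So $u_s$ is at distance at least $1$ from the closed span of the increments. It follows that $S\ge|u_t-u_s|$ and $A\ge|\dot u_t|$. Finally, Lemma A.1(iii) gives $\langle\dot u_{s'},\dot u_{t'}\rangle\ge1/(12r(t)^2)$ for $s',t'\le t$, which yields both lower bounds.

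(iii) We claim that $|\dot u_t-\dot u_s|^2\le4\tau/r(s)$. For $g=\infty$, the left side equals $2\kappa\angle(u_s,u_t)$, and the angular speed of $u$ is at most $1/r$.

For finite $g$, (5) bounds the left side by $2\int_s^t\mathbb E[\phi_g'(u)|\dot u|]$, where $|\dot u|$ inside the expectation is the absolute value. Write $\dot u=\alpha u+\zeta$, with $|\alpha|\le1/r$ and with $\zeta$ independent of $u$ and of variance at most $1$. Since $|z\phi_g'(z)|\le1$ and $\mathbb E\phi_g'(u)\le1/r$, the expectation is at most $2/r$. This proves the claim.

Thus $|u_t-u_s-\tau\dot u_t|\le2\tau\sqrt{\tau/r(s)}$. Now use $S=|u_t\wedge(u_t-u_s)|$. $\square$

In particular, for $0\le\tau\le t\le T$ and uniformly in $g$,

$$S(t-\tau,t)\asymp\tau,\qquad S(t-\tau,t)=A(t)\tau\,(1+O(\sqrt\tau)).\tag{6}$$

### B.2 Stability

Now let $g=\infty$. Put $\rho_{11}=\rho_{22}=1$ and $\rho_{12}=\rho_{21}=\rho$.

**Lemma B.2.** *Let $(K_1,K_\rho)$ be an Euler limit. For $i,j\in\{1,2\}$, let $\tilde K_{ij}$ be continuous on $[0,T]^2$, with $\tilde r_i(t)^2:=\tilde K_{ii}(t,t)\ge1$ and*

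$$\Big|\tilde K_{ij}(s,t)-\rho_{ij}-\int_0^s\!\!\int_0^t\psi\Big(\frac{\tilde K_{ij}(s',t')}{\tilde r_i(s')\tilde r_j(t')}\Big)dt'ds'\Big|\le\eta\le1.$$

*Then $|\tilde K_{ij}-K_{\rho_{ij}}|\le C\eta^c$, uniformly in $\rho$.*

*Proof.* Let $E(t)$ be the largest of these errors over $[0,t]^2$. It is at most $M=3+2T^2$. The arguments of $\psi$ in the two equations differ at $(s,t)$ by at most $CE(\max\{s,t\})$. With $R=r(s)r(t)$, (6) gives

$$1-|K_\rho|/R\ \ge\ 1-K_1/R\ \ge\ S^2/(2R^2)\ \ge\ c(t-s)^2.$$

Apply Lemma A.2, noting that $x/(\tau+\sqrt x)$ increases with $x$:

$$E(t)\le\eta+C\int_0^t\!\!\int_0^{t'}\frac{E(t')}{\tau+\sqrt{E(t')}}\,d\tau\,dt'\le\eta+C\int_0^tE\log(eM/E).$$

Lemma A.3 finishes the proof. $\square$

Taking $\eta=0$ gives uniqueness. Taking $\tilde K_{12}=\tilde K_{21}=K_{\rho'}$ gives continuity in $\rho$. By Lemma A.1(i), the gain-$g$ kernels satisfy the hypothesis with $\eta=2T^2/g$. Since $\psi$ is Hölder, part (ii) of the theorem follows. Here and below, the bounds are trivial when $\eta>1$.

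### B.3 Finite Width

Fix inputs $\boldsymbol x_1,\boldsymbol x_2$. We may assume $2L\le n$. We use Gaussian conditioning, as in Bolthausen (2014) and Yang (2019).

Put $\boldsymbol p_i^\ell=\phi(\boldsymbol h^\ell(\boldsymbol x_i))/\sqrt n$. Apply Gram–Schmidt to these unit vectors for $\ell<L$, in order of increasing $\ell$. If a vector lies in the span already constructed, choose a new orthogonal unit vector by a fixed measurable rule. This produces $\boldsymbol Q=[\boldsymbol q_1,\dots,\boldsymbol q_{2L}]$ with orthonormal columns.

Each $\boldsymbol q_k$ is a function of $\boldsymbol U,\boldsymbol W\boldsymbol q_1,\dots,\boldsymbol W\boldsymbol q_{k-1}$. Given these variables, $\sqrt n\,\boldsymbol W\boldsymbol q_k$ is standard Gaussian. Hence $\boldsymbol\Xi=[\boldsymbol U,\sqrt n\,\boldsymbol W\boldsymbol Q]$ has i.i.d. standard Gaussian entries, and

$$\boldsymbol h^\ell(\boldsymbol x_i)=\boldsymbol\Xi\boldsymbol b_i^\ell,\qquad\boldsymbol b_i^\ell:=\Big(\boldsymbol x_i,\ \beta\sum_{\ell'<\ell}\boldsymbol Q^\top\boldsymbol p_i^{\ell'}\Big).$$

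The coefficient vectors satisfy

$$\langle\boldsymbol b_i^\ell,\boldsymbol b_j^k\rangle=\langle\boldsymbol x_i,\boldsymbol x_j\rangle+\beta^2\sum_{\ell'<\ell}\sum_{k'<k}\langle\boldsymbol p_i^{\ell'},\boldsymbol p_j^{k'}\rangle.$$

Let $\zeta$ be the supremum in Lemma A.4, so that $\mathbb E\zeta\le C\sqrt{L/n}$. For all $\ell,k\le L$, the product $\langle\boldsymbol p_i^\ell,\boldsymbol p_j^k\rangle$ is within $\zeta$ of $\psi(\cos\angle(\boldsymbol b_i^\ell,\boldsymbol b_j^k))$.

Interpolate $\boldsymbol b_i^\ell$ linearly in time. The resulting curves are $1$-Lipschitz and have norm at least $1$. Their Gram kernels therefore satisfy Lemma B.2 with $\eta=C(\zeta+\sqrt\beta)$. It follows that $|\hat\Sigma_n^L-\Sigma^*|\le C(\zeta+\sqrt\beta)^c$, and Jensen's inequality gives the bound in (i). Given $\boldsymbol U,\boldsymbol W$, the outputs are independent centered Gaussian processes with kernel $\hat\Sigma_n^L$. This proves convergence in distribution. $\square$

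## C PROOF OF PROPOSITION 4.2

The difference $K_1^\beta-K_{1-\epsilon}^\beta$ is nonnegative and nondecreasing in each time. Let $d_\ell$ be its value at $(\ell\beta,\ell\beta)$, so that $d_0=\epsilon$.

The increment $d_{\ell+1}-d_\ell$ is $\beta^2$ times a sum of $2\ell+1$ nonnegative terms, each at most $C\sqrt{d_\ell}$. The diagonal term is $\kappa\arccos(1-d_\ell/r^2)\ge c\sqrt{d_\ell}$. Thus $d_{\ell+1}\asymp\sqrt{d_\ell}$, and the readout takes one more square root.

With independent weights, only the diagonal terms occur, and the same argument applies. In that case $|K_\rho^\beta(T,T)-\rho|\le L\beta^2\to0$. $\square$

## D PROOF OF THEOREM 4.3

Put $\nu=\log(1/\epsilon)$, and define

$$D=K_1-K_{1-\epsilon},\qquad d(t)=D(t,t),\qquad y=\log(1/d),\qquad\lambda=d'/d=-y'.$$

With $R=r(s)r(t)$, let $F=\psi(K_1/R)-\psi((K_1-D)/R)\ge0$. Then $D=\epsilon+\iint F$, so

$$d(s)\le D(s,t)\le d(t)\quad(s\le t),\qquad d'(t)=2\int_0^tF(t-\tau,t)\,d\tau.\tag{7}$$

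All error terms below are uniform over the stated ranges of times.

**Step 1: Crude bounds.** Lemma B.2 gives $\epsilon\le d\le C\epsilon^c$, so $y\asymp\nu$ on $[0,T]$. Lemma A.2 and (6) give $F(t-\tau,t)\le Cd(t)/(\tau+\sqrt{d(t)})$. Hence

$$0\le\lambda\le C\nu,\qquad q(\tau):=\frac{D(t-\tau,t)}{d(t)}\in[e^{-C\nu\tau},1].\tag{8}$$

**Step 2: The leading rate.** Let $\theta\le\theta'$ in $[0,\pi/2]$ have cosines $K_1/R$ and $(K_1-D)/R$ at $(t-\tau,t)$. Put $\chi=2\sin(\theta/2)$ and $\chi'=2\sin(\theta'/2)$. Then $\chi'^2=\chi^2+2D/R$, and

$$F=\kappa(\theta'-\theta)=\kappa(\chi'-\chi)(1+O(\chi'^2))=\frac{2\kappa D\,(1+O(\chi'^2))}{R\chi+\sqrt{R^2\chi^2+2RD}}.$$

Note that $R\chi=S/\cos(\theta/2)$. By (6), the ratios $R\chi/(A(t)\tau)$ and $R/r(t)^2$ are bounded above and below, and both equal $1+O(\sqrt\tau)$. Setting $b=\sqrt{2d(t)}\,r(t)/A(t)$, we obtain

$$\frac{F(t-\tau,t)}{d(t)}=\big(1+O(\sqrt\tau+d(t))\big)\,\frac{2a(t)\,q(\tau)}{\tau+\sqrt{\tau^2+b^2q(\tau)}}.\tag{9}$$

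Let $X=\nu^{-3}$ and $t\ge X$. We split the integral in (7) at $\tau=X$. Both $b$ and $d$ are exponentially small in $\nu$. On $[0,X]$ we have $q=1-O(\nu^{-2})$, and

$$\int_0^X\frac{2\,d\tau}{\tau+\sqrt{\tau^2+b^2}}=\operatorname{arsinh}\frac Xb+\frac X{X+\sqrt{X^2+b^2}}=O(\nu).$$

Therefore (9) yields

$$\frac2{d(t)}\int_0^XF\,d\tau=2a(t)\Big[\log\frac{2X}b+\frac12\Big]+O(\nu^{-1/2}),\tag{10}$$

$$\frac2{d(t)}\int_X^tF\,d\tau=2a(t)\int_X^t(1+O(\sqrt\tau))\,\frac{q(\tau)}\tau\,d\tau=O(\log\nu).\tag{11}$$

Since $2\log(1/b)=y+O(1)$, we conclude that

$$\lambda=ay+O(\log\nu)\asymp\nu\qquad\text{on }[X,T].\tag{12}$$

This already determines the exponent. The remaining steps evaluate (11).

**Step 3: Reduction to the diagonal.** For $s\le t$,

$$D(s,t)-d(s)=\int_s^t\!\!\int_0^sF(s',t')\,ds'dt'.$$

If $t'\le s+X$, the inner integral is at most $C\nu d(t)$, by (7) and (8). If $t'\ge s+X$, it is at most $Cd(t')\log\nu$ by (11), and hence at most $Cd'(t')(\log\nu)/\nu$ by (12). Integrating in $t'$ gives

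$$q(\tau)=\frac{d(t-\tau)}{d(t)}+O\Big(\frac{\log\nu}\nu\Big).\tag{13}$$

**Step 4: The exact rate.** Let $t\ge2\nu^{-1/2}$ and $\lambda_0=a(t)y(t)$. On $[t-\nu^{-1/2},t]$, $y$ varies by $O(\sqrt\nu)$ and $a$ varies by $o(1)$. So (12) gives $\lambda=(1+o(1))\lambda_0$ there. Consequently $d(t-\tau)/d(t)$ equals $e^{-(1+o(1))\lambda_0\tau}$ for $\tau\le\nu^{-1/2}$, and is at most $e^{-c\sqrt\nu}$ for larger $\tau$.

The error in (13) contributes $O(\nu^{-1}\log^2\nu)$ to (11). Sandwich the main term between two exponentials and use

$$\int_X^\infty e^{-\mu\tau}\frac{d\tau}\tau=-\gamma-\log(\mu X)+O(\mu X).$$

This gives

$$\int_X^t\frac q\tau\,d\tau=-\gamma-\log(\lambda_0X)+o(1),\qquad\int_X^t\frac q{\sqrt\tau}\,d\tau=o(1).$$

When we add (10) and (11), the cutoff $X$ cancels. Since $b\lambda_0=\sqrt2\,\kappa r\,ye^{-y/2}/A^2$,

$$\lambda=2a\Big[\log\frac2{b\lambda_0}+\frac12-\gamma\Big]+o(1)=a\,[\,y-2\log y+w+2\,]+o(1).\tag{14}$$

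**Step 5: Integration.** Let $z=y-2\log y$. By (12) and (14),

$$z'=-\lambda+2\lambda/y=-a(z+w)+o(1)\qquad\text{on }[2\nu^{-1/2},T].$$

The residual $z'+a(z+w)$ is $O(\nu)$ on $[0,X]$ by (8), and $O(\log\nu)$ on $[X,2\nu^{-1/2}]$ by (12). It therefore tends to zero in $L^1[0,T]$. Since $H'=-aH$,

$$z(T)=H(T)\Big[z(0)-\int_0^T\frac{a(t)w(t)}{H(t)}\,dt\Big]+o(1).$$

In particular, $y(T)\sim H\nu$. We also have $e^{-z}=d\,y^2$ and $e^{-z(0)}=\epsilon\nu^2$. Exponentiating gives $d(T)\sim B\epsilon^H\nu^{2H-2}$. Finally,

$$1-\Sigma^*(1-\epsilon)=\kappa\arccos\Big(1-\frac{d(T)}{r(T)^2}\Big)\sim\frac{\kappa\sqrt{2d(T)}}{r(T)}.\qquad\square$$

## E PROOF OF THEOREM 4.5

We must show that the velocity never aligns with the state. A second input serves as a witness.

**Lemma E.1.** *There is an absolute $t_0\ge1$ such that $A(t)\ge t/40$ for all $t\ge t_0$ and $g\in[1,\infty]$.*

*Proof.* Fix $t$. As $\rho$ runs from $0$ to $1$, $K_\rho(t,t)$ runs continuously from $0$ to $r(t)^2$. Choose $\rho$ so that $\angle(u_t,v_t)=\pi/8$. By (5), Lemma A.1(i) and $r\ge t/5$,

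$$|\dot u_t|=|\dot v_t|=1-O(1/t),\qquad\langle\dot u_t,\dot v_t\rangle=\tfrac34+O(1/t),$$

with absolute constants. Let $\alpha=\angle(u_t,\dot u_t)=\angle(v_t,\dot v_t)$. This angle is at most $\pi/2$, because $\dot r\ge0$. The triangle inequality for angles gives

$$2\alpha\ge\arccos\tfrac34-\tfrac\pi8-O(1/t)\ge0.32-O(1/t).$$

Hence $A=r|\dot u_t|\sin\alpha\ge t/40$ for large $t$. $\square$

For $g=\infty$, Lemma B.1 also gives $1\le A(t)\le\sqrt{1+t^2}$. Integrating $\kappa/A$ with these three bounds proves the theorem. $\square$

## F PROOF OF COROLLARY 4.6

(i) By Theorem 4.3, increments over distance $\delta$ are Gaussian with variance $\delta^{H+o(1)}$. Kolmogorov's criterion gives the first claim. For $\alpha>H/2$, the absolute increment divided by $\delta^\alpha$ tends to infinity in probability, which gives the second.

(ii) By Theorem 4.1, $\Sigma^*$ is positive semidefinite on spheres of every dimension. It is also continuous and odd. Schoenberg (1942) then gives $\Sigma^*(\rho)=\sum_{j\text{ odd}}p_j\rho^j$, with $p_j\ge0$ and $\sum_jp_j=1$. By Theorem 4.3 and Lemma A.5,

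$$P(m):=\sum_{j\ge m}p_j\sim c\,\omega(1/m).\tag{15}$$

By the Funk–Hecke formula, $\langle\boldsymbol x,\boldsymbol x'\rangle^j$ annihilates harmonics of degree $k\ge1$ unless $j-k$ is even and nonnegative. In that case its eigenvalue is

$$\frac{\Gamma(n_{in}/2)\,j!}{2^j\,\big(\frac{j-k}2\big)!\;\Gamma\big(\frac{j+k+n_{in}}2\big)}\asymp j^{1-n_{in}/2}\,\mathbb P(Z_j=k),$$

where $Z_j$ is simple random walk. Stirling's formula gives $\mathbb P(Z_j=k)\le Cj^{-1/2}e^{-ck^2/j}$. It also gives $\mathbb P(Z_j=k)\ge cj^{-1/2}$ for $j\ge k^2$ of matching parity.

By (15), $P(k^2)-P(2k^2)\asymp P(k^2)$. The terms $j\ge k^2$ therefore contribute $\asymp k^{1-n_{in}}P(k^2)$ to $\mu_k$. For $i\ge1$, the block $2^{-i}k^2\le j<2^{1-i}k^2$ contributes at most $C2^{Ci}e^{-c2^i}$ times this amount, and these factors are summable. Thus $\mu_k\asymp k^{1-n_{in}}\omega(k^{-2})$.

(iii) Let $m=\log(2N)/\epsilon$. For $j\ge m$, the entrywise $j$-th power of the input Gram matrix has unit diagonal and off-diagonal entries of size at most $1/(2N)$. Its smallest eigenvalue is therefore at least $1/2$. All other powers are positive semidefinite, so $\lambda_{\min}\ge P(m)/2\ge c\,\omega(1/m)$. The $2\times2$ submatrix of an extremal pair gives $\lambda_{\min}\le1-\Sigma^*(1-\epsilon)\le C\omega(\epsilon)$. $\square$

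## G PROOF OF THEOREM 4.7

For finite $g$, $\partial_k\Phi_g$ is bounded and continuous, including at degenerate covariances. By Grönwall's inequality, $(K_1-K_{1-\epsilon})/\epsilon$ converges to the solution of

$$J(s,t)=1+\int_0^s\!\!\int_0^t\mathcal VJ,\qquad\mathcal V(s,t)=\mathbb E\phi_g'(u_s)\phi_g'(u_t).$$

The kernel $J$ is nondecreasing in each time. It is positive semidefinite, being the limit of $\langle u_s-v_s,u_t-v_t\rangle/(2\epsilon)$. Write $J(t)=J(t,t)$ and $\lambda=J'/J$. For $s\le t$ we have $J(s)\le J(s,t)\le\sqrt{J(s)J(t)}$, so

$$2\int_0^t\mathcal V(s,t)\frac{J(s)}{J(t)}\,ds\le\lambda(t)\le2\int_0^t\mathcal V(s,t)\sqrt{\frac{J(s)}{J(t)}}\,ds.\tag{16}$$

### G.1 Large Gain

Write $S^g,A^g$ for the areas at gain $g$. Lemma B.2 gives $S^g\to S^\infty$. Since (6) is uniform in $g$, also $A^g(t)\to A^\infty(t)$ for each $t>0$.

Lemma A.1(ii) and (6) give $\mathcal V(t-\tau,t)\le\min\{g,C/\tau\}$. Hence $\lambda\le C\log g$ on $[0,T]$ for $g\ge2$. More precisely, for fixed $t>0$,

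$$\lambda(t)\le2+2\kappa\int_{1/g}^t\frac{1+O(\sqrt\tau)}{A^g(t)\,\tau}\,d\tau=(2a(t)+o(1))\log g.$$

For the lower bound, restrict (16) to $g^{-1}\log g\le\tau\le(\log g)^{-2}$. On this range, $J(t-\tau)/J(t)\ge e^{-C/\log g}$, and Lemma A.1(ii) gives $\mathcal V\ge(1-o(1))a(t)/\tau$. Thus $\lambda(t)/\log g\to2a(t)$. Dominated convergence proves (i).

### G.2 Long Time

Let $g=1$ and let $t$ be large. All constants in this subsection are absolute. By Lemmas B.1 and E.1, there is $\delta\in(0,1)$ such that, whenever $t_0\le s\le s'\le(1+\delta)s$,

$$S(s,s')\asymp s(s'-s),\qquad\angle(u_s,u_{s'})\ge c(s'-s)/s.\tag{17}$$

Cover $[t_0,t]$ by the windows

$$I_i=[(1+\delta)^{-i-1}t,\ (1+\delta)^{-i}t]\cap[t_0,t],\qquad i\ge0.$$

In a nonempty window, let $s_*$ minimize $\angle(u_s,u_t)$. For $s$ in that window, $\angle(u_s,u_{s_*})\le2\angle(u_s,u_t)$. All these angles are at most $\pi/2$, so (17) gives $S(s,t)\ge ct|s-s_*|$. By Lemma A.1(ii),

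$$\int_{I_i}\mathcal V(s,t)\,ds\le\frac Ct\int_{I_i}\min\{1,|s-s_*|^{-1}\}\,ds\le\frac{C\log t}t,\qquad\int_0^{t_0}\mathcal V(s,t)\,ds\le\frac Ct.\tag{18}$$

There are $O(\log t)$ nonempty windows, so (16) first gives $\lambda(t)\le C(\log t)^2/t$.

Consequently $J(t-\tau)/J(t)\ge1/2$ for $1\le\tau\le\sqrt t$. On this range, (17) and Lemma A.1(ii) give $\mathcal V(t-\tau,t)\ge c/(t\tau)$. The lower bound in (16) now yields

$$\lambda(t)\ge c(\log t)/t.$$

In particular, $\lambda(t)\ge2/t$ eventually, so $\sqrt{J(s)/J(t)}\le Cs/t$ for $t_0\le s\le t$. The window $I_i$ therefore carries a weight of at most $C(1+\delta)^{-i}$ in the upper bound of (16). Summing (18) with these weights gives

$$\lambda(t)\le C(\log t)/t.$$

Integrating the last two displays proves (ii). $\square$
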